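# About the Order of Regulators That Robustly Reject Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear internal model with $2d+1$ states per error channel robustly removes a bias and $d$ chosen frequencies from the regulation error of a nonlinear plant. We ask whether so many states are needed. We construct a smooth autonomous regulator that adds only seven states to a stabilizer, whatever the number of frequencies and of errors. It applies locally to plants with a stabilizable, detectable and non-resonant linearization, and semiglobally to a class of scalar plants. For $\mathcal C^1$-small plant perturbations and exosystems of zero topological entropy, the chosen Fourier coefficients vanish exactly along every solution, from a set of regulator states with nonempty interior. For $\mathcal C^0$-small perturbations, with no entropy condition, they vanish almost surely when the regulator is initialized at random on a Cantor set.

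We then prove converse results on a scalar plant. Under $\mathcal C^0$ perturbations of plant and exosystem, the least order of a locally Lipschitz regulator that succeeds along every solution is exactly $2d+1$. Below that order, no $\mathcal C^1$ regulator improves the worst-case mean-square rate of our design. Finally, no $\mathcal C^{r+1}$ regulator rejects infinitely many harmonics under $\mathcal C^r$ perturbations.

## I. Introduction

### A. Problem Overview

The systems studied in this paper are

$$\dot w=s(w),\qquad \dot x_p=f_p(w,x_p,u),\qquad y=h_p(w,x_p). \tag{1}$$

Here $w$ is the state of the exosystem, $x_p\in\mathbb R^{n_p}$ is that of the plant, and the first $n_e$ components of the measurement $y$ form the regulation error $e$. A regulator of *order* $n_c$ is a system

$$\dot x_c=f_c(x_c,y),\qquad u=h_c(x_c,y),\qquad x_c(0)\in X_c\subset\mathbb R^{n_c}. \tag{2}$$

Bin, Astolfi and Marconi showed that, for some plants, no $\mathcal C^1$ regulator makes the steady-state error vanish under all $\mathcal C^0$-small perturbations [1, Theorem 5]. They also showed that a weaker goal can be met robustly, namely cancelling the Fourier coefficients of $e$ at zero and at $d$ chosen frequencies [1, Theorems 2 and 3].

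The device that meets this goal is the internal model of Francis, Wonham and Davison [2], [3]. It has $(2d+1)n_e$ states, and the designs of [4], [5] likewise spend one oscillator on each frequency. Necessity of a linear internal model has been studied in [6] for star-shaped attractors. A recent impossibility result for linear regulators of time-varying plants is given in [7]. To our knowledge, the literature contains neither a lower bound on the order needed for harmonic rejection that is free of hypotheses on the attractor, nor a smooth design whose order is independent of $d$. We provide both.

### B. A Motivating Example

The scalar plant

$$\dot x_p=q(w,x_p)+u,\qquad y=e=x_p, \tag{3}$$

includes the counterexample of [1]. Divide time into long blocks. In block $n$, apply a combination of the chosen harmonics with coefficient vector $p_n\in\mathbb R^{2d+1}$, and let $I_n$ be the harmonic content of the error. Up to a rotation of phases, an internal model performs the update $p_{n+1}=p_n+I_n$. If $p_n$ stays bounded, the average of $I_n$ is zero, whatever the plant.

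Suppose instead that the regulator measures one randomly chosen coordinate of $p_n+I_n$, multiplies it by $2d+1$, and sets the other coordinates to zero. Only one number has to be stored. The update still holds in conditional expectation, because the plant cannot react to the choice before the measurement is complete. The average of $I_n$ is therefore still exactly zero. The error does not converge to zero, but it has no spectral line at the chosen frequencies.

### C. Contributions and Organization of the Paper

Section II fixes the notation. Section III turns the idea above into a smooth autonomous regulator with seven states besides the stabilizer.

- With a random initial state in a Cantor set, rejection holds almost surely under $\mathcal C^0$-small plant perturbations (Theorem 1).
- For $\mathcal C^1$-small plant perturbations and exosystems of zero entropy, rejection holds along every solution, from a set of regulator states with nonempty interior (Theorem 2).

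The hypotheses of these theorems hold locally under the classical linear conditions, with no minimum-phase assumption (Proposition 1). They hold semiglobally for (3), given bounds on $q$ and on its Lipschitz constant in $x_p$ (Proposition 2).

Section IV gives lower bounds on an instance of (3).

- If plant and exosystem are perturbed in $\mathcal C^0$, a locally Lipschitz regulator needs $2d+1$ states to succeed along every solution, or along every steady-state trajectory (Theorem 3).
- Under the same perturbations, the worst-case mean-square rate of Theorem 1 is optimal among $\mathcal C^1$ regulators of order at most $2d$ (Theorem 4).
- For any infinite set of harmonics, a single $\mathcal C^r$-small perturbation defeats all $\mathcal C^{r+1}$ regulators (Theorem 5). This strengthens [1, Theorem 5].

Several ideas are borrowed. Unbiased sampling of one coordinate is standard in gradient compression [8], and the gap between randomized and deterministic memory is familiar from streaming algorithms [9]. Integral action in the mean appears in [10], and randomized suppression of spectral lines in [11]. The proof of Theorem 2 is a finite form of Furstenberg's disjointness of Bernoulli and zero-entropy systems [12]. Lemma 1 uses the clocked simulation of symbol tapes by flows [13], and is in the spirit of wandering domains with prescribed itineraries [14]. The Borsuk–Ulam theorem is used as in the theory of nonlinear widths [15].

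## II. Preliminaries

### A. Notation and Basic Definitions

The letters $C$ and $c$ denote positive constants. They may change from line to line, but never depend on time or on the particular solution. A *bump* is a smooth, nonnegative, compactly supported function with unit integral.

Fix angular frequencies $0=\nu_0<\nu_1<\dots<\nu_d$. Let $D:=(2d+1)n_e$ and

$$\Lambda(t):=\operatorname{col}\big(1,\sqrt2\cos\nu_1t,\sqrt2\sin\nu_1t,\dots,\sqrt2\sin\nu_dt\big)\otimes \mathrm{Id}_{n_e}.$$

There is a skew-symmetric $\Phi$ such that, with $R(t):=\exp(-\Phi t)$,

$$\Lambda(t+t')=R(t)\Lambda(t'),\qquad \int_{t}^{t'}\Lambda\Lambda^\top=(t'-t)\,\mathrm{Id}+O(1). \tag{4}$$

Along a closed-loop solution, let $J(t,t'):=\int_t^{t'}\Lambda(\tau)e(\tau)\,d\tau$. The solution *rejects* if $J(0,t)/t\to0$. Equivalently, the generalized Fourier coefficients

$$c_\nu(e):=\lim_{t\to\infty}\frac1t\int_0^te(\tau)\exp(-i\nu\tau)\,d\tau$$

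exist and vanish for $\nu=\nu_0,\dots,\nu_d$. Since $R(t)$ is orthogonal, the choice of time origin does not matter.

### B. Systems and Limit Sets

The initial states of (1) range over a nonempty compact set $X=W\times X_p$. Let $\mathcal F$ be the set of continuous triples $F=(s,f_p,h_p)$ with two properties:

- the exosystem has unique solutions and leaves $W$ forward invariant;
- $(f_p,h_p)$ is locally Lipschitz in $(x_p,u)$, uniformly in $w\in W$.

As in [1], $\mathcal C^k$ distances are measured on a sufficiently large compact set. A property is *$\mathcal C^k$-robust* if it holds for all $F\in\mathcal F$ close enough to the nominal triple $F^\circ$.

The set $X_c$ is always nonempty and compact. The closed loop is *bounded* if all solutions from $X\times X_c$ are complete and remain in one compact set. This is the uniform ultimate boundedness of [1], with finite escape times excluded. In that case the limit set $\Omega$ of $X\times X_c$ is compact and attracts these solutions [1, Proposition 1]. Solutions starting in $\Omega$ are *steady-state trajectories*, and Property $\mathcal P_\nu$ of [1] says that all of them reject.

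The exosystem has *zero entropy* if, for each $r>0$, there are $\exp(o(t))$ solutions from $W$ such that every solution from $W$ stays within $r$ of one of them on $[0,t]$. This holds for neutrally stable linear exosystems, whatever their frequencies, and for $\mathcal C^1$ planar exosystems [16].

## III. Regulators with a Sampled Internal Model

### A. The Pre-Stabilized Plant

We start from a smooth stabilizer with an auxiliary input $v$,

$$\dot\eta=\phi(\eta,y,v),\qquad u=h(\eta,y,v),\qquad \eta\in\mathbb R^{n_{\rm st}}, \tag{5}$$

initialized in a closed ball $H$ centered at zero. The remaining *design data* are a block length $T\ge4$, an amplitude $\bar p>0$, and a smooth matrix function $\Gamma$ with $D$ columns, supported in $[1,T-1]$.

A maximal solution of (1), (5) is *admissible* if it starts in $X\times H$ at some time in $[0,1]$, and

$$v(t)=\sum_{n\ge0}\Gamma(t-nT)p_n,\qquad |p_n|\le\bar p. \tag{6}$$

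A *tail* is the restriction of an admissible solution to an interval $[jT,\infty)$ of its domain, with time and indices shifted to start at zero.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,-1]$ and $\zeta=1$ on $[1,\infty)$. Put $\chi(t):=\zeta(t)-\zeta(t-T)$, so that the functions $\chi(t-nT)$ sum to one. The $n$-th of them is supported in the *window* $[nT-1,t_n]$, where $t_n:=(n+1)T+1$. Define

$$I_n:=\frac1T\int\chi(t)\Lambda(t)\,e(nT+t)\,dt,\qquad n\ge1 .$$

**Assumption 1.** *Admissible solutions are complete and remain in one compact set. There is $n_0$ such that all of them satisfy $|p_n+I_n|\le\bar p/(8D)$ for $n\ge n_0$.*

**Assumption 2.** *There are a constant $C$ and a function $\omega$, with $\omega(r)\to0$ as $r\to0$, for which the following holds. Let $\Delta$ denote the difference between any two tails. If $n\ge1$ and $|\Delta w|\le r$ on $[0,t_n]$, then*

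$$|\Delta p_n+\Delta I_n|\le C4^{-n}+\omega(r)+\frac1{16D}\sum_{j=0}^n4^{j-n}|\Delta p_j| .$$

Assumption 1 says that the pulse with parameter $p_n$ produces harmonic content close to $-p_n$. Assumption 2 is its incremental version. Both are verified in Section III-D.

### B. The Regulator

Let $\Xi\subset\mathbb R^D$ consist of the standard basis vectors multiplied by $\pm\sqrt D$. A uniformly distributed $\xi\in\Xi$ satisfies

$$\mathbb E\,\xi=0,\qquad \mathbb E\,\xi\xi^\top=\mathrm{Id}. \tag{7}$$

Put $\bar m:=\bar p/(2\sqrt D)$. Let $\operatorname{sat}$ be smooth, $1$-Lipschitz, bounded by $2\bar m$, and equal to the identity on $[-\bar m,\bar m]$. Let $\beta$ be a bump supported in $[1,T-1]$.

Given a sequence $(\xi_n)_{n\ge-1}$ in $\Xi$, we drive (5) by two scalar states $m_0,m_1$, whose indices are read modulo $2$:

$$
\begin{aligned}
P_n&:=R(-T)\,\xi_{n-1}\operatorname{sat}\big(\exp(t-t_{n-1})\,m_{n-1}\big),\qquad v=\sum_n\Gamma(t-nT)P_n,\\
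\dot m_i&=-m_i+\sum_{n\equiv i}\exp(t_n-t)\,\xi_n^\top\Big[\tfrac1T\chi(t-nT)\Lambda(t-nT)\,e+\beta(t-nT)P_n\Big].
\end{aligned}\tag{8}
$$

The quantity $P_n$ is used only on $[nT+1,(n+1)T-1]$. On this interval $\dot m_{n-1}=-m_{n-1}$, so $P_n$ equals a constant $p_n$ with $|p_n|\le\bar p$. Thus $v$ has the form (6). Set $\mu_n:=m_n(t_n)$. Integrating (8) over $[t_{n-2},t_n]$, we obtain

$$
\begin{aligned}
p_{n+1}&=R(-T)\,\xi_n\operatorname{sat}(\mu_n), && n\ge-1,\\
\mu_n&=\exp(-2T)\,\mu_{n-2}+\xi_n^\top(p_n+I_n), && n\ge1 .
\end{aligned}\tag{9}
$$

It remains to produce the sequence autonomously. Fix a sequence $\xi^\star$ such that the pairs $(\xi^\star_{2j-1},\xi^\star_{2j})_{j\ge0}$ form a *normal* sequence over $\Xi^2$. This means that all words of a given length occur with the same limiting frequency. Champernowne's construction [17] gives an explicit one.

**Lemma 1.** *There are a smooth map $\pi:\mathbb R^4\to\mathbb R^D$ and a smooth system*

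$$\dot\theta=1,\qquad \dot g=G(\theta,g),\qquad g\in\mathbb R^4, \tag{10}$$

*with $G$ $T$-periodic in $\theta$ and compactly supported in $g$, having the following properties. Say that an initial state generates $(\xi_n)$ if its solution satisfies $\pi(g)=\xi_n$ at $\theta=(n+1)T$ for all $n\ge-1$.*

*a) Every sequence $\xi$ is generated by a state $(0,g_0(\xi))$, where $g_0$ is continuous for the product topology.*

*b) The sequence $\xi^\star$ is generated by every point of a compact set $\mathcal G\subset[0,1]\times\mathbb R^4$ with nonempty interior.*

The proof is in Appendix A. Let $\hat\xi_n(\theta,g)$ be obtained by following (10) from $(\theta,g)$ to the phase $(n+1)T$ and applying $\pi$. This function is smooth, and $\hat\xi_{n+2}(\theta+2T,g)=\hat\xi_n(\theta,g)$.

In (8), replace $t$ by $\theta$ and $\xi_n$ by $\hat\xi_n$. The sums are locally finite, so the result is smooth and $2T$-periodic in $\theta$. Regard $\theta$ modulo $2T$ as a polar angle, with the exponential of the first component of $g$ as radius. This embeds the state space of (10) in $\mathbb R^5$ as an open set. A cutoff outside the compact set of reachable values extends the equations smoothly to all of $\mathbb R^5$.

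Together with (5), this gives a $\mathcal C^\infty$ regulator $\Sigma_c^{\rm S}$ of the form (2) and of order $n_{\rm st}+7$. Its state is $(\theta,g,m,\eta)$, and we always identify $t$ with $\theta$. We use two initialization sets:

$$X_c^{\rm rand}:=\{(0,g_0(\xi),0,0)\},\qquad X_c^{\rm det}:=\mathcal G\times[-1,1]^2\times H .$$

The first is a Cantor set. We give it the probability law under which the $\xi_n$ are independent and uniform. The second has nonempty interior.

### C. Robustness of Harmonic Rejection

The regulator depends on the plant only through the design data. The next two theorems, proved in Appendices B and C, apply to every $F\in\mathcal F$ for which those data satisfy the assumptions.

**Theorem 1.** *Suppose that Assumption 1 holds, and initialize $\Sigma_c^{\rm S}$ in $X_c^{\rm rand}$. Then the closed loop is bounded. For each initial state in $X$, almost surely $J(0,t)=O(\sqrt{t\log t})$, so the solution rejects. Moreover, there is $C$ such that, for all initial states in $X$,*

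$$\mathbb E\,|J(t',t'+t)|^2\le C(1+t)\qquad\forall\,t,t'\ge0 . \tag{11}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the exosystem has zero entropy. Initialize $\Sigma_c^{\rm S}$ in $X_c^{\rm det}$. Then the closed loop is bounded, and every solution from $X\times X_c^{\rm det}$ rejects.*

**Remark 1.** Theorem 2 concerns the actual closed-loop solutions. It does not assert $\mathcal P_\nu$, because the limit set also contains trajectories driven by exceptional sequences, such as constant ones. The generator (10) tolerates errors in its initial state, but we claim no tolerance to persistent noise. In a digital implementation it would be replaced by a clock and a source of random symbols.

### D. Meeting the Assumptions

The following results are proved in Appendix D.

**Proposition 1.** *Let $(f_p^\circ,h_p^\circ)$ be $\mathcal C^1$ and vanish at the origin. Let $(A,B,C_y)$ be its linearization there with respect to $(x_p,u)$, and let $C_e$ be the first $n_e$ rows of $C_y$. Suppose that a linear output feedback of order $n_{\rm st}$ stabilizes $(A,B,C_y)$, and that*

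$$\operatorname{rank}\begin{pmatrix}A-i\nu_k\mathrm{Id}&B\\ C_e&0\end{pmatrix}=n_p+n_e,\qquad k=0,\dots,d .$$

*Then there are design data with this $n_{\rm st}$, and $\delta>0$, such that the following hold whenever $X$ lies in the ball of radius $\delta$ about the origin.*

*a) Assumption 1 holds for every $F\in\mathcal F$ whose pair $(f_p,h_p)$ is within $\delta$ of the nominal one in $\mathcal C^0$.*

*b) Assumption 2 also holds if that pair is within $\delta$ in $\mathcal C^1$.*

*If $(f_p^\circ,h_p^\circ)$ is linear, the same is true for any prescribed compact $X$.*

No closeness is required of $s$. One may always take $n_{\rm st}\le n_p$, and $n_{\rm st}=0$ if $A$ is Hurwitz. For the plant (3), the admissible uncertainty can be made large and the error small, for every $d$.

**Proposition 2.** *Let $M\ge1$, $\varepsilon\in(0,1)$ and $X_p\subset[-M,M]$. There are design data with $n_{\rm st}=0$ having the following property. Let $F\in\mathcal F$ have the form (3), with $q$ bounded by $M$ and $M$-Lipschitz in $x_p$ on $W\times[-M,M]$. Then Assumptions 1 and 2 hold, and admissible solutions satisfy $|e(t)|\le\varepsilon$ for $t\ge2$.*

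## IV. Regulators with Arbitrary Structure

We now consider all regulators of the form (2). The nominal system is the counterexample of [1], with one constant state added to the exosystem:

$$\dot w=(w_2,-w_1,0),\qquad \dot x_p=w_1+u,\qquad y=e=x_p . \tag{12}$$

We take $W=\{w_1^2+w_2^2\le4,\ |w_3|\le1\}$ and any nonempty compact $X_p$. Here $D=2d+1$. Proposition 1 applies with $n_{\rm st}=0$, so $\Sigma_c^{\rm S}$ has order seven.

Let $\mathcal Q$ be the set of functions $q:[0,2\pi]\to\mathbb R$ that vanish at both endpoints and satisfy $|q(t)-q(t')|\le|t-t'|^{1/2}$. It is compact in the uniform norm.

**Lemma 2.** *For each $\delta\in(0,1/4)$ there is $F_\delta\in\mathcal F$, with $h_p=h_p^\circ$ and $\sup|F_\delta-F^\circ|=O(\delta)$, having the following property. For every sequence $(q_n)_{n\ge0}$ in $\mathcal Q$ there is $w(0)\in W$ for which the plant equation is*

$$\dot e=\sin t+\delta\,q_n(t-2\pi n)+u,\qquad t\in[2\pi n,2\pi(n+1)],\quad n\ge0 . \tag{13}$$

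The proof is in Appendix E.

**Theorem 3.** *Let a locally Lipschitz regulator of order $n_c\le2d$ give a bounded closed loop with $F_\delta$. Then, for every initial state in $X_p\times X_c$, there is $w(0)\in W$ for which the solution does not reject. Some steady-state trajectory does not reject either.*

*Consequently, the least order of a locally Lipschitz regulator for (12) that achieves boundedness and $\mathcal P_\nu$ $\mathcal C^0$-robustly is $2d+1$. The same holds with rejection along all solutions in place of $\mathcal P_\nu$.*

*Proof.* Suppose that the disturbances $q_0,\dots,q_{n-1}$ have been chosen, and shift time so that period $n$ starts at zero. Let $(e^*,x^*)$ be the continuation of $(e,x_c)$ under $q_n=0$. It lies in a compact set independent of $n$ and of the earlier choices.

The entries of $\Lambda$ are linearly independent on $(0,\pi)$. Hence there is a smooth row vector $\psi$, compactly supported in $(0,\pi)$, with $\int\Lambda\psi=\mathrm{Id}$. For a unit vector $a\in\mathbb R^D$ and a small $\epsilon>0$, define on $[0,\pi]$

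$$e_a:=e^*+\epsilon\psi a,\qquad \dot x_a=f_c(x_a,e_a),\quad x_a(0)=x^*(0),$$

$$\delta q_a:=\epsilon\dot\psi a+h_c(x^*,e^*)-h_c(x_a,e_a).$$

Extend $q_a$ affinely to $[\pi,2\pi]$, with $q_a(2\pi)=0$. On $[0,\pi]$, the pair $(e_a,x_a)$ is the closed-loop response to $q_a$.

By Gronwall's inequality, $|x_a-x^*|\le C\epsilon$. Thus $q_a(0)=0$, $|q_a|\le C\epsilon$, and $q_a$ is $C$-Lipschitz. Its Hölder constant of exponent $1/2$ is then $O(\sqrt\epsilon)$. We can therefore fix $\epsilon$, independently of $n$, so that every $q_a$ belongs to $\mathcal Q$.

The map $a\mapsto x_a(\pi)$ is continuous from the sphere $S^{D-1}$ to $\mathbb R^{n_c}$, and $n_c\le D-1$. By the Borsuk–Ulam theorem, $x_a(\pi)=x_{-a}(\pi)$ for some $a$. Then also $e_a(\pi)=e_{-a}(\pi)$ and $q_a(\pi)=q_{-a}(\pi)$, so the two responses coincide on $[\pi,2\pi]$. Their values of $J(0,2\pi)$ differ by $2\epsilon a$.

By induction we obtain pairs $q_n^\pm$ such that $(e,x_c)(2\pi n)$ does not depend on the signs chosen. The two possible values of $J(2\pi n,2\pi(n+1))$ differ by a vector $b_n$ of norm $2\epsilon$. For some coordinate $i$,

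$$\limsup_{N\to\infty}\frac1N\sum_{n<N}|b_{n,i}|>0 .$$

Build one solution by always choosing the sign with the larger $i$-th coordinate, and another by always choosing the opposite sign. They cannot both reject.

Suppose now that all steady-state trajectories reject, and fix $\gamma>0$. Each point of $\Omega$ has a time $\tau\ge1$ with $|J(0,\tau)|<\gamma\tau$. Solutions are unique and hence depend continuously on the initial state, so this inequality holds on a neighborhood of the point. Finitely many such neighborhoods cover $\Omega$, and every solution from $X\times X_c$ eventually stays in their union. From then on, time splits into consecutive intervals of bounded length, on each of which $|J|$ is at most $\gamma$ times the length. Thus $\limsup|J(0,t)|/t\le\gamma$. Since $\gamma$ is arbitrary, every solution rejects, a contradiction.

Finally, consider the regulator of order $D$

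$$\dot x_c=\Phi x_c+\Lambda(0)e,\qquad u=-e-\Lambda(0)^\top x_c .$$

For $w=0$, the nominal loop satisfies $\frac d{dt}(e^2+|x_c|^2)=-2e^2$. The pair $(\Lambda(0)^\top,\Phi)$ is observable, so the loop is exponentially stable. It therefore stays bounded under $\mathcal C^0$-small perturbations in $\mathcal F$. Since $\frac d{dt}\big(R(t)x_c\big)=\Lambda(t)e$, the integral $J$ is bounded along all solutions and all steady-state trajectories. ∎

The linear internal model keeps $J$ bounded, whereas (11) allows growth like $\sqrt t$. The next result, proved in Appendix F, shows that saving even one state forces this growth.

**Theorem 4.** *Let a $\mathcal C^1$ regulator of order $n_c\le2d$ give a bounded closed loop with $F_\delta$. Let $x_c(0)$ have any Borel probability law on $X_c$. Then there is $c>0$ such that, for all integers $N\ge1$,*

$$\sup_{(w(0),x_p(0))\in X}\ \sup_{t\ge0}\ \mathbb E\,|J(t,t+2\pi N)|^2\ge cN .$$

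Since the order of $\Sigma_c^{\rm S}$ does not depend on $d$, one might hope to reject infinitely many harmonics. The next theorem rules this out.

**Theorem 5.** *Let $\mathcal H\subset\mathbb N$ be infinite, and let $r\ge0$ be an integer. There is a function $q$ of arbitrarily small $\mathcal C^r$ norm with the following property. Add $q(w)$ to the plant equation in (12), keep the exosystem nominal, and let $w(0)=(0,1,0)$. Then, for any $\mathcal C^{r+1}$ regulator of any order, no bounded closed-loop solution satisfies $c_k(e)=0$ for all $k\in\mathcal H$.*

*Proof.* Choose increasing $k_j\in\mathcal H$ with $k_j\ge4^j$, $j\ge1$. Using the polar angle and a cutoff, choose $q$ of $\mathcal C^r$ norm $O(\delta)$ such that

$$q(w(t))=\delta\sum_{j\ge1}2^{-j}k_j^{-r}\cos k_jt .$$

Along a bounded solution, repeated differentiation of the closed-loop equations shows that $(e,x_c)$, and hence $u$, has bounded derivatives up to order $r+1$.

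If $c_{k_j}(e)=0$, integration by parts gives $c_{k_j}(\dot e)=0$. The plant equation then gives $|c_{k_j}(u)|=\delta2^{-j-1}k_j^{-r}$. Integrating by parts $r+1$ times also gives $|c_{k_j}(u)|\le k_j^{-r-1}\sup|u^{(r+1)}|$. Hence $\sup|u^{(r+1)}|\ge\delta2^{j-1}$, which cannot hold for all $j$. ∎

**Remark 2.** The state $w_3$ plays no role in Theorem 5. For $r=0$, the theorem therefore contains the counterexample of [1], now with a perturbation that does not depend on the regulator.

**Table I.** Least order of a smooth regulator for (12) that robustly achieves boundedness and the stated goal.

| Goal | Perturbations | Least order |
|---|---|---|
| Every solution rejects | $\mathcal C^1$, exosystem of zero entropy | at most $7$ |
| Solutions reject almost surely | $\mathcal C^0$ | at most $7$ |
| Every solution rejects, or $\mathcal P_\nu$ holds | $\mathcal C^0$ | $2d+1$ |
| (11) holds with $o(t)$ on the right | $\mathcal C^0$ | $2d+1$ |
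| A given infinite set of harmonics is rejected | $\mathcal C^r$, $r$ finite | no regulator exists |

## V. Conclusions

The order of the linear internal model in [1] is optimal on the example (12) when rejection must hold along every trajectory under $\mathcal C^0$ perturbations. If failure with probability zero is allowed, seven states beyond the stabilizer suffice for the plants of Propositions 1 and 2. Seven also suffice deterministically when the plant perturbations are $\mathcal C^1$-small and the exosystem has zero entropy. Under $\mathcal C^0$ perturbations the saving has an unavoidable cost: the worst-case root-mean-square decay of the Fourier averages slows from $t^{-1}$ to $t^{-1/2}$.

Two questions are not settled here.

1. Are $2d+1$ states needed for the steady-state property $\mathcal P_\nu$ when only $\mathcal C^1$-small perturbations are allowed?
2. The exosystem of Lemma 2 has infinite entropy, while Theorem 2 requires zero entropy. What is the least order for exosystems of finite positive entropy?

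## Appendix

### A. Proof of Lemma 1

The state is $g=(\rho,a_0,a_1,b)$. It consists of a counter $\rho$, two tapes $a_0,a_1$, and a latch $b$.

A *symbol* has three entries: an element of $\Xi$, the index of the active tape, and a flag equal to "erase" or "shift". Number the symbols $1,\dots,N$, and put $L:=8N+1$. Let $x\mapsto[x]$ be smooth, with $[x]=j$ whenever $|x-j|\le1/4$ and $j\in\{0,\dots,N\}$. Choose smooth functions $\alpha_i,\lambda_i$ with the following values at each symbol $\sigma$:

- $\alpha_i(\sigma)=\sigma$ if tape $i$ is active, and $\alpha_i(\sigma)=0$ otherwise;
- $\lambda_i(\sigma)=-4\ln L$ if tape $i$ is idle and the flag is "erase", and $\lambda_i(\sigma)=\ln L$ otherwise.

Let $\pi(g)$ be a smooth function of $[a_0]+[a_1]$ that returns the $\Xi$-entry at each symbol.

Choose five disjoint closed subintervals of $(0,T)$, called slots, in increasing order. Let $\beta_1,\dots,\beta_4$ be bumps supported in the first four, extended $T$-periodically. Consider

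$$
\begin{aligned}
\dot\rho&=-\rho^2,\\
\dot b&=-\beta_1(\theta)(\ln L)\,b+\beta_2(\theta)\big([a_0]+[a_1]\big),\\
\dot a_i&=-\beta_3(\theta)\,\alpha_i([b])+\beta_4(\theta)\,\lambda_i([b])\,a_i+\kappa_i(\rho).
\end{aligned}
$$

The functions $\kappa_i$ are defined below. They vanish at $\rho=0$, and along the solutions considered they act only in the fifth slot.

Suppose that at the start of a period $|b|\le L/8$, one tape is within $1/4$ of a symbol $\sigma$ declaring it active, and the other is within $1/4$ of zero. After the first two slots, $|b-\sigma|\le1/8$, so again $|b|\le L/8$. The next two slots map the active tape by $a\mapsto L(a-\sigma)$. They multiply the idle tape by $L^{-4}$ or by $L$, according to the flag. We shall also use the identity $\sum_{j\ge1}NL^{-j}=1/8$.

*Part a).* For $n\ge0$, let $\sigma_n$ carry $\xi_{n-1}$, declare tape $1$ active, and have the flag "erase". Start from $\rho=a_0=b=0$ and $a_1=\sum_{j\ge0}L^{-j}\sigma_j$. At $\theta=nT$ we then have $a_0=0$ and $a_1=\sum_{j\ge0}L^{-j}\sigma_{n+j}$, as required.

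*Part b).* Group the periods into epochs $k=1,2,\dots$. Epoch $k$ has $4k$ periods and starts with period $n_k:=2k(k-1)$. During this epoch, $\sigma_n$ carries $\xi^\star_{n-1}$ and declares tape $k\bmod2$ active. Its flag is "erase" in the first $3k$ periods and "shift" in the last $k$. Put

$$A_k:=\sum_{j=0}^{4k-1}L^{-j}\sigma_{n_k+j}\le L/8 .$$

The reference solution starts at $\theta=0$ from $(1/2,0,A_1,0)$, so that $1/\rho=\theta+2$. For $\rho>0$, define $\kappa_i$ as a sum of pulses in the variable $1/\rho-2$, one for each epoch $k$ in which tape $i$ is idle. The pulse of epoch $k$ is $L^{-k}A_{k+1}$ times a fixed bump, supported in the interior of the fifth slot and translated to period $n_k+3k-1$. Set $\kappa_i=0$ for $\rho\le0$.

This pulse is supported where $\rho$ is of order $k^{-2}$, and its $j$-th derivative in $\rho$ is $O(k^{4j}L^{-k})$. Hence $\kappa_i$ is smooth, and flat at zero.

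By induction, the reference solution starts epoch $k$ with $A_k$ on the active tape and zero on the idle one. The active tape then delivers its $4k$ symbols and ends at zero. The idle tape stays at zero until it receives $L^{-k}A_{k+1}$, and the last $k$ periods bring it to $A_{k+1}$. At the start of each period $n$, the active tape is within $1/8$ of $\sigma_n$ and the idle tape is within $1/8$ of zero.

Now perturb the initial state. Take $\theta(0)\ge0$ before the first slot and at most $1$, take $|b(0)|\le1$, and move each tape by at most $L^{-4}/8$. Take the conserved quantity $1/\rho-\theta-2$ so small that every pulse stays in its slot. The integrals of the pulses are then unchanged.

As long as the tape deviations are at most $1/8$, the same symbols are read, and each deviation is multiplied by $L$ or $L^{-4}$ in each period. The deviation of tape $1$ grows by $L^4$ in epoch $1$. Over an idle epoch $k$ and the following active epoch, a deviation is first multiplied by $L^{-12k}$ and then by a total of $L^{5k+4}\le L^{12k}$. The deviations therefore never exceed $1/8$, which proves b).

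All these solutions lie in one bounded set. Cutting off the vector field outside a larger ball completes the proof. ∎

### B. Proof of Theorem 1

For either initialization set, $v$ has the form (6). By Assumption 1, $(w,x_p,\eta)$ is uniformly bounded. The states $m_i$ are stable filters of bounded signals, so the closed loop is bounded.

For $n\ge n_0$, (9) gives $|\mu_n|\le\frac12|\mu_{n-2}|+\frac14\bar m$. Hence there is $n_1$, common to all solutions, such that $\operatorname{sat}(\mu_n)=\mu_n$ for $n\ge n_1$.

Fix the initial state in $X$, and let $\mathcal B_n$ be the $\sigma$-algebra generated by $\xi_{-1},\dots,\xi_{n-1}$. We claim that $p_n$, $I_n$ and $\mu_{-1},\dots,\mu_{n-1}$ are $\mathcal B_n$-measurable. On $[0,t_n]$, the input $v$ involves only $p_0,\dots,p_n$. By uniqueness of solutions, these vectors determine $e$ on that interval, and hence $I_n$. Together with $\xi_{-1},\dots,\xi_n$, they determine $\mu_n$ and $p_{n+1}$. The claim follows by induction, starting from $v=0$ on $[0,t_{-1}]$.

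By (7), the bounded vectors

$$M_n:=R(nT)\Big[(\xi_n\xi_n^\top-\mathrm{Id})(p_n+I_n)+\exp(-2T)\,\mu_{n-2}\,\xi_n\Big],\qquad n\ge1,$$

satisfy $\mathbb E[M_n\mid\mathcal B_n]=0$. For $n\ge n_1$, (9) reads

$$R((n+1)T)\,p_{n+1}=R(nT)\,p_n+R(nT)I_n+M_n .$$

Summing this identity, and using (4) and the partition of unity, we get for all $1\le a\le b$

$$J(aT,(b+1)T)=T\sum_{n=a}^bR(nT)I_n+O(1)=-T\sum_{n=a}^bM_n+O(1). \tag{14}$$

Martingale differences are orthogonal and $e$ is bounded, so (11) follows. The Azuma–Hoeffding inequality, applied to each coordinate, gives

$$\mathbb P\Big(\Big|\sum_{n=1}^{\ell}R(nT)I_n\Big|\ge C+x\Big)\le2D\exp(-cx^2/\ell),\qquad x>0, \tag{15}$$

with constants independent of the initial state in $X$. Take $x$ to be a large multiple of $\sqrt{\ell\log\ell}$. The Borel–Cantelli lemma then gives the almost sure bound. ∎

### C. Proof of Theorem 2

Boundedness was proved in Appendix B. Fix $\epsilon\in(0,1)$, and choose $r>0$ with $\omega(r)\le\epsilon$. The constants below do not depend on $\epsilon$ or $\ell$.

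*Step 1: two solutions driven by the same symbols.* Consider two closed-loop tails that are driven by the same sequence and satisfy $|\Delta w|\le r$ on $[0,t_\ell]$. By (9), $|\Delta p_j|\le\sqrt D\,|\Delta\mu_{j-1}|$. For $1\le n\le\ell$, Assumption 2 then gives

$$|\Delta\mu_n|\le\tfrac1{16}|\Delta\mu_{n-2}|+\tfrac1{16}\sum_{j=0}^n4^{j-n}|\Delta\mu_{j-1}|+C(4^{-n}+\epsilon).$$

If $|\Delta\mu_j|\le K(2^{-j}+\epsilon)$ for $j<n$, each of the first two terms is at most $\frac K4(2^{-n}+\epsilon)$. The values $\Delta\mu_{-1}$ and $\Delta\mu_0$ are uniformly bounded, so induction closes for a sufficiently large $K$. Applying Assumption 2 again, we obtain

$$|\Delta I_n|\le C(2^{-n}+\epsilon),\qquad1\le n\le\ell . \tag{16}$$

*Step 2: most words are good.* Let $\ell$ be even, and put $S:=\sum_{n=1}^\ell R(nT)I_n$. By zero entropy, there is a set $W_\ell\subset W$ of cardinality $\exp(o(\ell))$ whose solutions approximate all exosystem solutions within $r$ on $[0,t_\ell]$.

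A *reference solution* starts from a point of $W_\ell$, a fixed point of $X_p$, and a point of $X_c^{\rm rand}$. Its value of $S$ depends only on $w(0)$ and on the word $(\xi_{-1},\dots,\xi_\ell)$. Call a word *bad* if $|S|>\epsilon\ell$ for some $w(0)\in W_\ell$. By (15) and a union bound, the proportion $\gamma_\ell$ of bad words tends to zero as $\ell\to\infty$.

*Step 3: averaging.* Take any solution from $X\times X_c^{\rm det}$. For $j\ge1$, let $S_j$ be the value of $S$ on its tail from time $2jT$. Compare this tail with a reference solution that has the same symbols and an $r$-close exosystem solution. By (16), $|S_j|\le C(1+\epsilon\ell)$ unless the word $(\xi^\star_{2j-1},\dots,\xi^\star_{2j+\ell})$ is bad. In every case $|S_j|\le C\ell$. By normality, the bad indices $j$ have density $\gamma_\ell$.

Apart from boundary terms, each index $n$ occurs in exactly $\ell/2$ of the sums $S_j$. Hence

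$$\sum_{j=1}^NR(2jT)S_j=\frac\ell2\sum_{n=1}^{2N}R(nT)I_n+O(\ell^2).$$

The first equality in (14) holds for this solution too, so

$$\limsup_{t\to\infty}\frac{|J(1,t)|}t\le C\Big(\frac1\ell+\epsilon+\gamma_\ell\Big).$$

Let $\ell\to\infty$ and then $\epsilon\to0$. ∎

### D. Proofs of Propositions 1 and 2

Let $\chi_1$ be smooth with values in $[0,1]$, supported in $[1,T-1]$, and equal to one on $[2,T-2]$.

*Proof of Proposition 1.* Write the stabilizer, with $v=(v_1,v_2)$, as

$$\dot\eta=A_K\eta+B_Ky+v_2,\qquad u=C_K\eta+D_Ky+v_1 .$$

With $z=(x_p,\eta)$, the pre-stabilized plant becomes

$$\dot z=A_cz+B_cv+\varphi(w,z,v),\qquad e=C_cz+\varphi_e(w,z). \tag{17}$$

Here $(A_c,B_c,C_c)$ is the nominal linearization, and $|\exp(A_ct)|\le C\exp(-2\lambda t)$ for some $\lambda>0$.

*The linear part.* Given $\bar e\in\mathbb C^{n_e}$, the rank condition provides $(x,u)$ with $i\nu_kx=Ax+Bu$ and $C_ex=\bar e$. Then $z=(x,0)\exp(i\nu_kt)$ solves the linear part of (17) with input

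$$v=(u-D_KC_yx,\,-B_KC_yx)\exp(i\nu_kt)$$

and output $\bar e\exp(i\nu_kt)$. Taking real parts, we obtain bounded smooth matrices $Z,V$ with $\dot Z=A_cZ+B_cV$ and $C_cZ=-\Lambda^\top$. Set $\Gamma:=\chi_1V$.

The zero-state linear response to a single pulse $\Gamma(t)p$ is bounded by $C|p|$. On $[2,T-2]$ it is within $C\exp(-2\lambda t)|p|$ of $Z(t)p$. For $t\ge T$ it is bounded by $C\exp(-2\lambda(t-T))|p|$. These constants do not depend on $T$.

By (4), pulse $n$ therefore contributes $-p_n+O(|p_n|/T)$ to $I_n$. A pulse $j<n$ contributes at most $CT^{-1}\exp(-2\lambda(n-j-1)T)|p_j|$ in norm, and later pulses contribute nothing. Fix $T$ so large that $\exp(-\lambda T)\le1/4$ and the zero-state linear response $z^{\rm lin}$ to (6) satisfies

$$|p_n+I_n^{\rm lin}|\le\frac1{32D}\sum_{j=0}^n4^{j-n}|p_j| . \tag{18}$$

The right side is at most $\bar p/(24D)$. Choose $C_1$, independent of $\bar p$, such that $|z^{\rm lin}|$ and $|v|$ are at most $(C_1-1)\bar p$.

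*The remainder.* Let $\gamma>0$ be small, and consider the region $w\in W$, $|z|\le C_1\bar p$, $|v|\le C_1\bar p$. We can arrange the following:

- the initial value of $z$ has norm at most $\gamma\bar p$;
- $|\varphi|$ and $|\varphi_e|$ are at most $\gamma\bar p$ on the region;
- in case b), $\varphi$ and $\varphi_e$ are $\gamma$-Lipschitz in $(z,v)$ on the region.

Indeed, the nominal remainders and their $(z,v)$-derivatives vanish at the origin. It suffices to take first $\bar p$ small, and then $\delta$ and the radius of $H$ small. For a linear nominal plant, the nominal remainders depend only on $w$. In that case we take first $\bar p$ large and then $\delta$ small, and $X$ is unrestricted.

Variation of constants gives $|z-z^{\rm lin}|\le C\gamma\bar p$ while the solution stays in the region. For small $\gamma$ it therefore never leaves it, and $|I_n-I_n^{\rm lin}|\le C\gamma\bar p$. Together with (18), this proves a).

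For b), let $\Delta z^{\rm lin}$ be the zero-state linear response to $\Delta v$. Apply Gronwall's inequality to $\Delta z-\Delta z^{\rm lin}$, with $\gamma$ small enough to preserve the decay rate $\lambda$. This gives

$$|\Delta e-C_c\Delta z^{\rm lin}|(t)\le C'\exp(-\lambda t)+\omega'(r)+C\gamma\int_0^t\exp(-\lambda(t-\tau))\,|\Delta v(\tau)|\,d\tau .$$

Here $\omega'$ is a multiple of a modulus of continuity of the remainders in $w$, and $C$ does not depend on $\gamma$, $\bar p$ or $F$. On window $n$, the first term is $O(4^{-n})$ and the last is at most $C\gamma\sum_{j\le n}4^{j-n}|\Delta p_j|$. By linearity, (18) also applies to $\Delta p$. Assumption 2 follows for small $\gamma$. ∎

*Proof of Proposition 2.* Take $u=-k(e-v)$ and $\Gamma=-\chi_1\Lambda^\top$. By (4), we can fix $T$ so that (18) holds when $I_n^{\rm lin}$ is computed from $v$ in place of $e$. Fix $\bar p$ so that $|v|\le\varepsilon/2$.

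For $k>2$, the interval $[-M,M]$ is forward invariant. The difference $\tilde e:=e-v$ satisfies $\dot{\tilde e}=-k\tilde e+q-\dot v$, so

$$|\tilde e(t)|\le M\exp(-k(t-1))+C/k,\qquad t\ge1 .$$

For large $k$, this gives Assumption 1 and the bound on $e$.

For two tails, $|\Delta q|\le M|\Delta\tilde e|+M|\Delta v|+\omega'(r)$, where $\omega'$ is a modulus of continuity of $q$ in $w$. Thus $\Delta\tilde e$ decays at rate $k-M$ and is forced by $\Delta v$, $\Delta\dot v$ and $\omega'(r)$. For large $k$, on window $n$,

$$|\Delta\tilde e|\le C4^{-n}+\omega'(r)+\frac Ck\sum_{j\le n}4^{j-n}|\Delta p_j| .$$

Together with (18), this gives Assumption 2. ∎

### E. Proof of Lemma 2

Every nonempty compact metric space is a continuous image of the Cantor set $K_0$. Let $\Theta:K_0\to\mathcal Q$ be a continuous surjection. The product $K_0^{\mathbb Z}$ is again a Cantor set, and we identify it with a compact set $K\subset[0,\delta]$. Let $\sigma:K\to K$ be the shift, and let $\kappa_n\in K_0$ denote the coordinates of $\kappa\in K$.

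Extend the map $\kappa\mapsto\sigma\kappa-2\kappa+\sigma^{-1}\kappa$ to a continuous function $\Upsilon:\mathbb R\to[-2\delta,2\delta]$. Use the coordinates

$$w=\big((1+a)\sin\theta,\ (1+a)\cos\theta,\ b\big).$$

Let $\beta_1,\beta_2$ be bumps supported in $(0,\pi)$ and $(\pi,2\pi)$ respectively, extended $2\pi$-periodically. Let $\vartheta(a,b)\in[0,1]$ be smooth, equal to one on $[-\delta,\delta]^2$, and zero outside $[-2\delta,2\delta]^2$. Define the perturbed exosystem by

$$\dot\theta=1,\qquad \dot b=\beta_1(\theta)\,\vartheta(a,b)\,\Upsilon(a),\qquad \dot a=\beta_2(\theta)\,\vartheta(a,b)\,b .$$

It differs from the nominal one by $O(\delta)$, and only on a compact subset of the interior of $W$. On each half period, one of $a,b$ is constant and the other obeys a Lipschitz equation. Solutions are therefore unique in both time directions, and $W$ is invariant.

For $\kappa\in K$, let $w_\kappa$ be the solution starting from $(\theta,a,b)=(0,\kappa,\kappa-\sigma^{-1}\kappa)$. In the first half period, $b$ moves monotonically to $\sigma\kappa-\kappa$. In the second, $a$ moves monotonically to $\sigma\kappa$. Throughout, $\vartheta=1$. Hence $w_\kappa(2\pi)=w_{\sigma\kappa}(0)$.

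The map $(\kappa,t)\mapsto w_\kappa(t)$ is continuous on the compact set $K\times[0,2\pi]$, and it identifies only points with $t\in\{0,2\pi\}$. The right side of

$$q(w_\kappa(t)):=\delta\,\Theta(\kappa_0)(t)-a(t)\sin t$$

vanishes at those points. It therefore defines a continuous function $q$ on a compact set, with $|q|\le3\delta$. Extend $q$ to $\mathbb R^3$ with the same bound by Tietze's theorem, and put $f_p:=w_1+q(w)+u$. Any $\kappa$ with $\Theta(\kappa_n)=q_n$ for all $n\ge0$ yields (13). ∎

### F. Proof of Theorem 4

In (13), take the $q_n$ to be independent copies, independent also of $x_c(0)$, of

$$q(t)=\sum_{j\ge1}4^{-j}\alpha_j\sin(jt/2),$$

where the $\alpha_j$ are independent and uniform on $[-1,1]$. Since $\sum_j4^{-j}\sqrt j\le1$, this function belongs to $\mathcal Q$.

*Reduction to a stationary chain.* Fix $x_p(0)$ and put $z_n:=(e,x_c)(2\pi n)$. Let $K$ be the closure of the set of all possible values of the $z_n$. It is compact by hypothesis. For $z\in K$ and $q\in\mathcal Q$, let $\Psi(z,q)\in K$ be the state after one period, and let $Y(z,q)$ be the corresponding value of $J(0,2\pi)$. Both maps are continuous.

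Thus $(z_n)$ is a Feller Markov chain on $K$. A subsequence of the Cesàro averages of its laws converges weakly to a stationary law. Denote expectation for the stationary chain by $\mathbb E_*$.

The function $z\mapsto\mathbb E\big[\,|J(0,2\pi N)|^2\mid z_0=z\big]$ is continuous. Hence $\mathbb E_*|J(0,2\pi N)|^2$ is a limit of averages over $j$ of $\mathbb E|J(2\pi j,2\pi(j+N))|^2$. By Lemma 2 and Fubini's theorem, it is at most the supremum in the statement.

*A variance bound.* Write $Y_n:=Y(z_n,q_n)$ and $U_n:=Y_n-\mathbb E_*[Y_n\mid z_n,z_{n+1}]$. Conditionally on $z_0,\dots,z_N$, the variables $q_0,\dots,q_{N-1}$ are independent, and the law of $q_n$ depends only on $(z_n,z_{n+1})$. Since $J(0,2\pi N)=\sum_{n<N}R(2\pi n)Y_n$, it follows that

$$\mathbb E_*|J(0,2\pi N)|^2\ge\sum_{n<N}\mathbb E_*|U_n|^2=N\,\mathbb E_*|U_0|^2 .$$

It remains to show that $\mathbb E_*|U_0|^2>0$. Suppose not. Then there is $z\in K$ for which $Y(z,q)$ is almost surely a measurable function of $\Psi(z,q)$.

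*A rank argument.* Linearize the closed loop along the solution from $z$ with $q=0$. Any smooth error variation $\tilde e$ with $\tilde e(0)=0$ is produced by some continuous disturbance variation $\tilde q$. To find it, solve the linearized regulator equation with input $\tilde e$, and read $\tilde q$ from the plant equation. The continuous linear map

$$L^2(0,2\pi)\ni\tilde q\ \mapsto\ \Big(\int_0^{2\pi}\Lambda\tilde e,\ \tilde e(2\pi)\Big)\in\mathbb R^{D+1}$$

is therefore onto. The functions $\sin(jt/2)$ span a dense subspace, so the map is already onto on the span of the first $\ell$ of them, for some $\ell$.

By continuity, the Jacobian of $(Y,e(2\pi))$ with respect to $(\alpha_1,\dots,\alpha_\ell)$ has rank $D+1$ on a product neighborhood of $\alpha=0$. This neighborhood has positive probability. By Fubini's theorem, we can fix $(\alpha_j)_{j>\ell}$ so that, on some open set $\mathcal O\subset\mathbb R^\ell$, the rank is $D+1$ and $(Y,e(2\pi))$ is almost everywhere a function of $\Psi$.

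The map $\Psi$ is $\mathcal C^1$ on $\mathcal O$ and takes values in $\mathbb R^{n_c+1}$. Near a point where its rank is maximal, that rank is a constant $k\le n_c+1\le D$. By the constant rank theorem, there are local $\mathcal C^1$ coordinates in which $\Psi$ depends on only $k$ variables. The map $(Y,e(2\pi))$ then depends only on those variables, almost everywhere and hence everywhere by continuity. Its rank is thus at most $D$, a contradiction. ∎
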